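\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,algorithm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\F}{\mathbb{F}_t}
\newcommand{\eps}{\varepsilon_M}
\newcommand{\cond}{\operatorname{cond}}
\newcommand{\polylog}{\operatorname{polylog}}

\title{Unconditionally forward stable computation of the roots of real-rooted polynomials in linear time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Jakov\v{c}evi\'c Stor and Slapni\v{c}ar compute the roots of a polynomial of degree $n$ with real distinct roots in $O(n^2)$ operations and with relative error $O(n^{3/2})\eps$, provided that interlacing points are known and several condition numbers are bounded. We remove these assumptions, allow multiple roots, and reduce the error to $\eps=2^{-t}$. Our algorithm needs $n\polylog t$ operations at a precision of $O(t\min\{n,t\})$ bits, so its cost is linear in the degree however ill-conditioned the roots are. The main new result behind this is that a real-rooted polynomial whose coefficients have $t$-bit significands and arbitrary exponents has only $O(t)$ roots with modulus in any interval $[r,2r)$. This order is sharp.
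\end{abstract}

\section{Introduction and Preliminaries}\label{sec:intro}

The roots of a polynomial can be extremely sensitive to its coefficients even when all of them are real. The standard illustration is Wilkinson's polynomial $(x-1)\cdots(x-n)$, whose sensitivity grows exponentially with $n$ \cite{Wil84}. The lengths of its significands grow as well, however. We ask how hard the problem can become when the degree increases and the coefficients remain floating-point numbers of one fixed precision.

Let $t\ge2$, $\eps=2^{-t}$ and
\[
\F=\{m2^e:\ m,e\in\mathbb Z,\ |m|<2^t\}.
\]
As is usual in rounding error analysis, there is no overflow or underflow. Throughout the paper,
\begin{equation}\label{u}
u(x)=\sum_{j=0}^n a_jx^j=a_n\prod_{i=1}^n(x-\lambda_i),\qquad
a_j\in\F,\quad \lambda_i\in\mathbb R,\quad a_0a_n\ne0.
\end{equation}
Zero roots can be read off the coefficients, so $a_0\neq0$ is no restriction. We set $a_j=0$ for $j<0$ and $j>n$, count roots with multiplicity, and write
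\[
\tilde u(r)=\sum_j|a_j|r^j,\qquad \cond(u,z)=\frac{\tilde u(|z|)}{|u(z)|}.
\]

For distinct roots, Jakov\v{c}evi\'c Stor and Slapni\v{c}ar \cite{JS15} obtain the $\lambda_i$ in $O(n^2)$ operations as the eigenvalues of Fiedler's arrowhead matrix \cite{Fie90}. Their main result \cite[Theorem 2]{JS15} is $\hat\lambda=\lambda(1+\kappa_\lambda\eps)$ with $|\kappa_\lambda|=O(n^{3/2})$. It requires points $d_j$ which interlace the roots and satisfy
\begin{equation}\label{JS}
\cond(u,d_j)\le1/\eps,\qquad j=1,\dots,n-1,
\end{equation}
together with bounds on the cancellation in further quantities. The points $d_j$ are found by heuristics, and points satisfying (\ref{JS}) need not exist (Example \ref{ex:close}).

Other methods have guarantees of two kinds. The first kind depends on conditioning. The best such result known to us is due to Imbach and Moroz \cite[Theorem 1.2]{IM23}. They compute $t$ bits of all roots of a complex polynomial in $O(n(t+\log E+\log\kappa))$ bit operations, up to logarithmic factors. Here $E$ bounds the exponents of the coefficients and $\kappa$ is the largest relative condition number of a root. For the polynomials (\ref{u}), $\kappa$ can be infinite, and even for simple roots $\log\kappa$ can be exponential in the length of the input (Example \ref{ex:close}).

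The second kind holds for all inputs. It includes the methods for real-rooted polynomials in \cite{BT90,BP98} and the following theorem of Pan, in which $\|\cdot\|$ is the sum of the moduli of the coefficients.

\begin{theorem}[{\cite{Pan02}, see also \cite[Theorem 2]{MSW15}}]\label{pan}
Let $p$ have degree $d$, leading coefficient $p_d$, and all its roots in the closed unit disc. For an integer $b\ge d\log_2d$, complex numbers $y_1,\dots,y_d$ with
\[
\Big\|p-p_d\prod_{k=1}^d(y-y_k)\Big\|\le2^{-b}\|p\|
\]
can be computed, as binary fractions of $O(b)$ bits, in $d\polylog b$ arithmetic operations at a precision of $O(b)$ bits.
\end{theorem}

To turn a backward error into a forward error one needs a perturbation bound. A relative change $\eta$ in the coefficients moves the roots by a relative amount $O(n\eta^{1/n})$ \cite[Appendix B]{Ost73}, and the exponent is sharp for real-rooted polynomials. This leads to a precision of order $nt$, and to a bit cost at least quadratic in $n$.

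We show that floating-point coefficients exclude this behaviour. Let
\begin{equation}\label{nu}
\nu=\max_{r>0}\#\{i:\ r\le|\lambda_i|<2r\}.
\end{equation}
We prove that $\nu\le Ct$ with an absolute constant $C$ (Theorem \ref{count}). For $t$-bit \emph{integer} coefficients, Schur's bound on the number of real roots \cite{Sch33} already gives $n=O(t)$. With free exponents every degree occurs, and that bound gives no such estimate. Theorem \ref{count} leads to the following algorithm:
\begin{enumerate}
\item use the exponents of the coefficients to estimate $\nu$ and to cover the roots by annuli;
\item on each annulus, factor a short section of $u$ at a precision of $O(\nu t)$ bits;
\item select and round the roots of these sections.
\end{enumerate}
Our main result, Theorem \ref{main}, states that for \emph{every} polynomial (\ref{u}) this gives
\[
|\kappa_\lambda|\le1\quad\text{in}\quad nt\min\{n,t\}\polylog t\quad\text{bit operations},
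\]
plus $O(n\log t)$ operations on exponents and indices.\footnote{These are integers of $O(\log(ntE))$ bits. All implied constants in our bounds are absolute, and $\polylog t$ stands for $O(\log^ct)$ with an absolute $c$.} If (\ref{JS}) holds for some interlacing points, which need not be known, the factor $\min\{n,t\}$ can be dropped.

Step 2 follows Imbach and Moroz \cite{IM23}, who truncate a polynomial on annuli determined by its Newton polygon and factor local approximations. What is new is that a precision depending only on $t$ always suffices. The proof of Theorem \ref{count} adapts Schneider's method of auxiliary functions, as applied by Waldschmidt \cite{Wal78} to P\'olya's theorem on integer-valued entire functions.

Section \ref{sec:alg} describes the algorithm. Section \ref{sec:acc} contains the analysis: we bound $\nu$ in Section \ref{sec:nu}, derive a perturbation bound in Section \ref{sec:pert}, compare the roots with the Newton polygon in Section \ref{sec:polygon}, prove the main theorem in Section \ref{sec:main}, and treat the case (\ref{JS}) in Section \ref{sec:P}. Section \ref{sec:ex} gives examples, including those which show sharpness.

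\section{The algorithm}\label{sec:alg}

Let $e_j=\lfloor\log_2|a_j|\rfloor$, with $e_j=-\infty$ if $a_j=0$. The Newton polygon is the least concave sequence $H_0,\dots,H_n$ with $H_j\ge e_j$. We call the numbers $s_j=H_{j-1}-H_j$ its \emph{breakpoints}. They satisfy $s_1\le\dots\le s_n$, and
\begin{equation}\label{h}
h(s):=\max_j(e_j+js)=\max_j(H_j+js)=e_0+\sum_{j=1}^n(s-s_j)_+,
\end{equation}
where $x_+=\max\{x,0\}$. Let $\omega$ be the largest number of breakpoints, with multiplicity, in an interval $[s,s+1)$. Write $\langle x\rangle$ for the least power of two which is at least $x$, and set
\begin{equation}\label{par}
\bar\nu=\langle100\,\omega\rangle,\qquad
\beta=\frac{\eps^2}{64\bar\nu^2},\qquad
P=\big\langle2\bar\nu\log_2(64/\beta)\big\rangle.
\end{equation}
In particular, $P\ge25\bar\nu$.

We use dyadic intervals $I=[c,c+L]$, where $L\in\{1,2,4,\dots,P\}$ and $c\in L\mathbb Z$. Let $N(I)$ be the number of breakpoints in $[c-2L,c+3L]$. Start from all such intervals with $L=P$ and $N(I)>0$, and bisect any interval for which $N(I)>P/L$. The process stops, since $N(I)\le6\omega\le P$ when $L=1$. We call the final intervals \emph{leaves}.

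For a leaf $I=[c,c+L]$, let $w=P/L$, let $l$ be the number of breakpoints smaller than $c-2L$, and define
\begin{equation}\label{pI}
p_I(y)=2^{-17P}y^{6w}+2^{-h(c)}\sum_{j=l-2w}^{l+3w}a_j2^{cj}y^{j-l+2w}.
\end{equation}
The sum is a section of $u$, scaled exactly by powers of two so that its coefficients are less than $2$ in modulus. The first term serves only to keep all roots of $p_I$ bounded. We compute
\begin{equation}\label{fac}
\hat p_I(y)=2^{-17P}\prod_{k=1}^{6w}(y-y_k)\quad\text{with}\quad\|\hat p_I-p_I\|\le2\cdot2^{-17P}.
\end{equation}
To do so, chop the coefficients of $p_I$ to multiples of $2^{-18P}$. The result $p$ satisfies $\|p-p_I\|\le(5w+1)2^{-18P}\le2^{-17P}$. By the standard bound $2\max_k|p_{6w-k}/p_{6w}|^{1/k}$, its roots have modulus at most $2\cdot2^{(17P+1)/w}\le2^{19L}$. The polynomial $p(2^{19L}y)$ has norm at most $2^{115P}$. We apply Theorem \ref{pan} to it with
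\begin{equation}\label{b}
b=\max\{132P,\lceil6w\log_2(6w)\rceil\}.
\end{equation}
Scaling back does not increase the error, and (\ref{fac}) follows. We call the numbers $2^cy_k$ the \emph{candidates} of $I$.

Neighbouring leaves may approximate the same root, so we separate them by circles. Let $\rho=2^{c+L}$ and divide $[\rho,3\rho/2)$ into $2\bar\nu$ equal half-open pieces. Let $R_I$ be the midpoint of the first piece which contains the modulus of no candidate of $I$. We will see that such a piece exists. Set $R_I^-=R_{I'}$ if a leaf $I'$ ends at $c$, and $R_I^-=2^c$ otherwise.

\begin{algorithm}[ht]
\caption{}\label{alg}
$\hat\lambda=\mathbf{poly\_local}(u)$

\% Returns all roots of the polynomial (\ref{u}), with multiplicity.

\% The first two lines use only the exponents of the coefficients.

compute the breakpoints and the parameters (\ref{par})

compute the leaves

\% The leaves are independent of one another in this loop.

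\textbf{for} each leaf $I$

\quad compute the factorization (\ref{fac}), the candidates and $R_I$

\textbf{end}

\textbf{for} each leaf $I$ and each candidate $z$ of $I$ with $R_I^-<|z|<R_I$

\quad output $\operatorname{Re}z$, rounded to the nearest element of $\F$

\textbf{end}
\end{algorithm}

\begin{remark}
The algorithm does not use the constant $C$ of Theorem \ref{count}. It adapts to the value of $\nu$ for the given input. The constants in (\ref{par})--(\ref{b}) are chosen to make the proofs short. Our claims about cost are asymptotic, and we report no implementation.
\end{remark}

\section{Accuracy of the algorithm}\label{sec:acc}

We begin with estimates in which $\nu$ takes the place of the degree. For $r>0$, let
\[
M(r)=|a_n|\prod_i\max\{r,|\lambda_i|\},\qquad
\mu_i=\min\{r/|\lambda_i|,\,|\lambda_i|/r\}.
\]
By (\ref{nu}),
\begin{equation}\label{mu}
\#\{i:\ 2^{-k-1}<\mu_i\le2^{-k}\}\le2\nu,\qquad k=0,1,\dots
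\end{equation}

\begin{lemma}\label{size}
Let $m$ be the number of roots with $|\lambda_i|<r$. Then
\begin{gather}
M(r)\le\tilde u(r)\le|a_n|\prod_i(r+|\lambda_i|)\le2^{5\nu}M(r),\label{s1}\\
|a_j|r^j\le2^{6\nu-|j-m|}M(r),\label{s2}\\
\tilde u(r)\le34\nu\max_j|a_j|r^j.\label{s3}
\end{gather}
\end{lemma}

\begin{proof}
Since the roots are real, $M(r)\le|u(\mathrm ir)|\le\tilde u(r)$. The second inequality in (\ref{s1}) follows from Vi\`ete's formulas. The third follows from (\ref{mu}), because
\[
\prod_i(1+\mu_i)\le\prod_{k\ge0}(1+2^{-k})^{2\nu}\le(2e)^{2\nu}\le2^{5\nu}.
\]
Next, $M(2r)\le2^{m+\nu}M(r)$ and $M(r/2)\le2^{\nu-m}M(r)$. Applying (\ref{s1}) at $2r$ and $r/2$ gives (\ref{s2}). By (\ref{s2}), the terms of $\tilde u(r)$ with $|j-m|\ge6\nu+3$ add up to at most $M(r)/2\le\tilde u(r)/2$. At most $12\nu+5\le17\nu$ terms remain, which gives (\ref{s3}).
\end{proof}

\subsection{Number of roots of comparable size}\label{sec:nu}

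If $\nu$ is large, then on a suitable circle $|u|$ is concentrated near a pair of conjugate points. The coefficients then vary very smoothly along some arithmetic progression, and they also decay. We show that floating-point numbers cannot do both. The only property of $\F$ needed, apart from invariance under changes of sign and scaling by powers of two, is that
\begin{equation}\label{grain}
\text{each nonzero $y\in\F$ is an integer multiple of some $2^e>2^{-t}|y|$.}
\end{equation}
This says little about tiny numbers, so the proof first removes them with an auxiliary polynomial. We write $\Delta g(x)=g(x+1)-g(x)$ and fix $\delta=2^{-96}$.

\begin{lemma}\label{seq}
Let $d\ge t$ and $\Lambda\ge K\ge6d$ be integers with $\sum_{i<3d}\binom{\Lambda}{i}\le2^K$. Let $g(0),g(1),\ldots\in\F$ satisfy $|g(0)|\ge1$ and, for all $x\ge0$,
\[
|g(x)|\le2,\qquad|\Delta^kg(x)|\le\delta^k\quad(d\le k\le K).
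\]
Then $|g(x)|<2^{-4K}$ for fewer than $3d$ integers $x\in[0,\Lambda]$.
\end{lemma}

\begin{proof}
All arguments $x,y$ below are nonnegative integers. Let $F$ be a polynomial of degree at most $a$, and let $a+d\le k\le K$. The product rule
\[
\Delta^k(Fg)(x)=\sum_{i=0}^a\binom ki\Delta^iF(x)\,\Delta^{k-i}g(x+i)
\]
gives
\begin{equation}\label{leib}
|\Delta^k(Fg)(x)|\le3^k\delta^{k-a}\max_{x\le y\le x+k}|F(y)|.
\end{equation}

\emph{Step 1: few of the first values are tiny.}
Let $X=\{0,\dots,6d-1\}$. Let $Z=\{z_1<\dots<z_d\}$ consist of $d$ points of $X$ at which $|g|$ is smallest, and put $\mu=\max_Z|g|$. By Newton's interpolation formula, $T(x)=\sum_{i<d}\Delta^ig(0)\binom xi$ satisfies $T(0)=g(0)$ and $|T-g|\le2^{6d}\delta^d$ on $X$. The values at $0$ of the Lagrange basis polynomials for $Z$ have moduli with sum at most
\[
\sum_{i=1}^d\frac{(6d)^{d-1}}{(i-1)!\,(d-i)!}=\frac{(12d)^{d-1}}{(d-1)!}\le(12e)^d\le2^{6d}.
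\]
Thus $1\le|T(0)|\le2^{6d}(\mu+2^{6d}\delta^d)$, and so $\mu\ge2^{-7d}$. By (\ref{grain}) and $t\le d$, the values of $2^{8d}g$ on $X\setminus Z$ are integers.

\emph{Step 2: auxiliary polynomials.}
There are $2^{12d^2}$ polynomials $\sum_{i<2d}c_i\binom xi$ with integers $0\le c_i<2^{6d}$. Their values on $X$ are integers in $[0,2^{12d-1})$, so two of them agree on $Z$. Multiplying their difference by $2^{8d}$ gives a nonzero polynomial
\[
A(x)=\sum_{i<2d}A_i\binom xi,\qquad A_i\in\mathbb Z,\quad|A_i|\le2^{14d},
\]
such that $Ag$ takes integer values on all of $X$. Since $|A|\le2^{20d}$ on $X$, (\ref{leib}) gives
\[
|\Delta^{3d}(Ag)(x)|\le3^{3d}\,2^{20d}\delta^d<1,\qquad0\le x<3d.
\]
These differences are integers, so they vanish. Hence $Ag=B$ on $X$, where
\[
B(x)=\sum_{i<3d}B_i\binom xi,\qquad B_i=\Delta^i(Ag)(0)\in\mathbb Z,\quad|B_i|\le2^{24d}.
\]
The polynomial $B$ is nonzero, because $g\ne0$ at the $5d$ points of $X\setminus Z$ and $\deg A<2d$.

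\emph{Step 3: extrapolation.}
We claim that $\Phi=B\cdot(Ag-B)$ vanishes at $0,\dots,\Lambda$. It vanishes on $X$. Let $6d\le x\le\Lambda$, assume that $\Phi(y)=0$ for all $y<x$, and put $k=\min\{x,K\}\ge6d$. For $y\le x$ we have $\sum_{i<3d}\binom yi\le2^k$. This is clear if $k=x$, and it follows from the hypothesis if $k=K$. Therefore
\begin{equation}\label{AB}
|A(y)|\le2^{14d+k}\le2^{4k},\qquad|B(y)|\le2^{24d+k}\le2^{5k}\qquad(y\le x).
\end{equation}
The induction hypothesis and $\deg B^2<k$ give
\[
\Phi(x)=\Delta^k\Phi(x-k)=\Delta^k(ABg)(x-k).
\]
We apply (\ref{leib}) with $a=5d$. Since $k-5d\ge k/6$,
\[
|\Phi(x)|\le3^k2^{9k}\delta^{k/6}\le2^{-5k}.
\]
If $B(x)=0$, then $\Phi(x)=0$. Otherwise $|B(x)|\ge1$, so $|A(x)g(x)-B(x)|\le2^{-5k}$. It follows that $|A(x)g(x)|\ge1/2$ and $|g(x)|\ge2^{-4k-1}$. By (\ref{grain}), $A(x)g(x)-B(x)$ is an integer multiple of $2^{-4k-1-t}>2^{-5k}$. It is therefore zero, and the claim is proved.

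Finally, $B$ has fewer than $3d$ zeros. At every other $x\le\Lambda$ we have $|A(x)g(x)|=|B(x)|\ge1$, and $|A(x)|\le2^{4K}$ by (\ref{AB}).
\end{proof}

\begin{theorem}\label{count}
There is an absolute constant $C$ such that every polynomial (\ref{u}) satisfies $\nu\le Ct$. If all roots have the same sign, then $\nu\le10t+60$.
\end{theorem}

\begin{proof}
Scaling $x$ and $u$ by powers of two preserves both (\ref{u}) and $\nu$. We may thus assume that at least $\nu$ roots have modulus in $[1/2,2]$, and that a coefficient $a_{j_0}$ of largest modulus satisfies $1\le|a_{j_0}|<2$. Each of these $\nu$ roots has $|\lambda|/(1+|\lambda|)^2\ge2/9$.

\emph{Decay.} By (\ref{s1}) and (\ref{s3}), $M(1)\le\tilde u(1)\le68\nu\le2^{7\nu}$. Then (\ref{s2}) gives $|a_j|\le2^{13\nu-|j-m|}$. In particular $|j_0-m|\le13\nu$, and so
\begin{equation}\label{decay}
|a_j|\le2^{26\nu-|j-j_0|}.
\end{equation}

\emph{Concentration.} As a function of $\xi=\cos\theta$,
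\[
f(\xi)=\ln|u(e^{\mathrm i\theta})|=\ln|a_n|+\frac12\sum_i\ln(1+\lambda_i^2-2\lambda_i\xi).
\]
This function is smooth on $[-1,1]$, except that it may tend to $-\infty$ at an endpoint, and
\[
f''(\xi)=-\sum_i\frac{2\lambda_i^2}{(1+\lambda_i^2-2\lambda_i\xi)^2}\le-\sum_i\frac{2\lambda_i^2}{(1+|\lambda_i|)^4}\le-\frac{8\nu}{81}.
\]
Let $f$ attain its maximum at $\xi_0=\cos\theta_0$, where $\theta_0\in[0,\pi]$. Then $f'(\xi_0)(\xi-\xi_0)\le0$ on $[-1,1]$, and Taylor's formula gives
\begin{equation}\label{conc}
|u(e^{\mathrm i\theta})|\le68\nu\exp\big(-\nu(\cos\theta-\cos\theta_0)^2/21\big).
\end{equation}

\emph{Smoothness.} Define the absolute constants
\[
Q=\lceil8\pi/\delta\rceil,\qquad\alpha=\frac{\delta}{4Q},\qquad
\gamma=\frac{(1-\cos\alpha)^2}{21\ln(4/\delta)}<1.
\]
By Dirichlet's theorem, there is an integer $1\le q\le Q$ such that $q\theta_0$ is within $\delta/4$ of a multiple of $2\pi$. For $g(x)=a_{j_0+qx}$, Cauchy's formula gives
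\[
|\Delta^kg(x)|\le\frac1\pi\int_0^\pi|u(e^{\mathrm i\theta})|\,|e^{\mathrm iq\theta}-1|^k\,d\theta.
\]
If $|\theta-\theta_0|\le\alpha$, then $|e^{\mathrm iq\theta}-1|\le\delta/2$. Otherwise $|\cos\theta-\cos\theta_0|\ge1-\cos\alpha$, and by (\ref{conc}) the integrand is at most $68\nu(\delta/4)^{\gamma\nu}2^k$. Together these bounds give
\begin{equation}\label{smooth}
|\Delta^kg(x)|\le68\nu(\delta/2)^k,\qquad k\le\gamma\nu.
\end{equation}

\emph{Conclusion.} Fix an integer $\ell\ge6$ with $(64\ell/\gamma)^3\le2^\ell$, and let
\[
d=\lfloor\gamma\nu/\ell\rfloor,\qquad K=\ell d\le\gamma\nu,\qquad\Lambda=32\nu.
\]
Suppose that $\nu>Ct$. If the absolute constant $C$ is large enough, then $d\ge t$ and $2^d\ge68\nu$. Thus (\ref{smooth}) gives $|\Delta^kg|\le\delta^k$ for $d\le k\le K$. Also $\nu/d\le2\ell/\gamma$, so
\[
\sum_{i<3d}\binom\Lambda i\le\Big(\frac{e\Lambda}{3d}\Big)^{3d}\le(64\ell/\gamma)^{3d}\le2^K.
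\]
Lemma \ref{seq} therefore applies. But the last $3d$ integers $x$ in $[0,\Lambda]$ exceed $31\nu$, and at each of them (\ref{decay}) gives $|g(x)|<2^{-5\nu}<2^{-4K}$. This contradiction proves that $\nu\le Ct$.

\emph{Roots of one sign.} We may assume that the roots are negative and the coefficients positive. Let $v=\sum_i|\lambda_i|/(1+|\lambda_i|)^2\ge2\nu/9$. If $v<3$ there is nothing to prove. Otherwise, put $k=\lfloor v\rfloor-2$. For $|z|=1$ and $y=|1-z|$ we have $|z-\lambda_i|^2=(1+|\lambda_i|)^2-|\lambda_i|y^2$, so
\begin{equation}\label{up}
|(1-z)^ku(z)|\le u(1)y^ke^{-vy^2/2}\le u(1)e^{-k/2}.
\end{equation}
The same bound holds for every coefficient of $(1-x)^ku(x)$.

For a lower bound we use the standard probabilistic interpretation of the coefficients; see \cite{Pit97}. Let $\psi(s)=\ln u(e^s)$. The numbers $a_je^{js-\psi(s)}$ form the distribution of a sum of independent Bernoulli variables, with mean $\psi'(s)$ and variance
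\[
\psi''(s)=\sum_i\frac{|\lambda_i|e^s}{(e^s+|\lambda_i|)^2}\in[ve^{-|s|},ve^{|s|}].
\]
For each integer $j$ with $|j-\psi'(0)|\le v/2$, there is thus an $s$ with $|s|\le\ln2$ and $\psi'(s)=j$. When the mean of such a sum is an integer, it is also the most probable value \cite{Dar64}. That value has probability at least $(1+12\psi''(s))^{-1/2}$. To see this, add an independent uniform variable on $[0,1]$ and recall that a density bounded by $D$ has variance at least $1/(12D^2)$. Moreover,
\[
\psi(s)-js-\psi(0)\ge v\big(e^{-|s|}-1+|s|/2\big)\ge v(\ln2-1)/2.
\]
Hence there are $k+2$ consecutive coefficients with
\begin{equation}\label{low}
a_j\ge u(1)(1+24v)^{-1/2}(2/e)^{v/2}.
\end{equation}

Two consecutive coefficients of $(1-x)^ku(x)$ are integer combinations of these. They cannot both vanish. Otherwise $0$ would be a multiple root of a nonzero derivative of this real-rooted polynomial, and so, by Rolle's theorem, a root of the polynomial itself. By (\ref{grain}), one of the two is at least $2^{-t}$ times the right side of (\ref{low}) in modulus. Comparison with (\ref{up}) gives
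\[
2^v\le4^te^3(1+24v)\le2^{2t+9}v.
\]
Since $\log_2v\le v/10+3$, we get $0.9v\le2t+12$, and $\nu\le4.5v\le10t+60$.
\end{proof}

The value of $C$ which this proof gives for roots of both signs is enormous, and we have not tried to reduce it.

\subsection{Sensitivity of the roots}\label{sec:pert}

In this subsection $\beta$ is any number with $0<\beta\le1/(8\nu)$. Let $\Omega$ be the union of the open discs $|z-\lambda_i|<\beta|\lambda_i|$.

\begin{lemma}\label{discs}
A connected component of $\Omega$ which contains the root $\lambda$ has diameter at most $4\nu\beta|\lambda|$. For nonzero $z\notin\Omega$,
\[
\cond(u,z)<(64/\beta)^{2\nu}.
\]
\end{lemma}

\begin{proof}
The roots in one component have the same sign, and the ratio of consecutive moduli is less than $(1+\beta)/(1-\beta)\le e^{3\beta}$. Since $e^{3\nu\beta}<2$, the presence of $\nu+1$ roots would contradict (\ref{nu}). So the component consists of at most $\nu$ discs, each of radius at most $2\beta|\lambda|$.

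Let $r=|z|$. The quotient $|z-\lambda_i|/\max\{r,|\lambda_i|\}$ is always at least $1-\mu_i$, and it is at least $\beta/2$ if $\mu_i>1/2$. By (\ref{mu}),
\[
\frac{|u(z)|}{M(r)}\ge(\beta/2)^{2\nu}\prod_{k\ge1}(1-2^{-k})^{2\nu}\ge(\beta/8)^{2\nu}.
\]
Now use (\ref{s1}).
\end{proof}

Together with Theorem \ref{count}, this gives a form of Ostrowski's bound in which the degree does not appear.

\begin{corollary}\label{ost}
Let $0<\eta\le(512\nu)^{-2\nu}$, and let the complex numbers $a_j'$ satisfy $|a_j'-a_j|\le\eta|a_j|$. The roots $\lambda_i'$ of $\sum_ja_j'x^j$ can be ordered so that
\[
|\lambda_i'-\lambda_i|\le256\,\nu\,\eta^{1/(2\nu)}|\lambda_i|.
\]
In particular, there is an absolute constant $C'$ such that, for every polynomial (\ref{u}), a componentwise backward error of $2^{-C't^2}$ implies a relative forward error of at most $\eps$.
\end{corollary}

\begin{proof}
Take $\beta=64\eta^{1/(2\nu)}$. Outside $\Omega$ we have $\eta\tilde u(|z|)<|u(z)|$, so Rouch\'e's theorem applies to each component. The last statement follows from $\nu\le Ct$.
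\end{proof}

\subsection{Accuracy of the Newton polygon}\label{sec:polygon}

We compare (\ref{h}) with
\[
J(s)=\log_2M(2^s)=\log_2|a_0|+\sum_i(s-\sigma_i)_+,\qquad\sigma_i=\log_2|\lambda_i|.
\]
By (\ref{s1}) and (\ref{s3}), $-7\nu\le h-J\le5\nu$. Taking central second differences with a positive integer step $D$ gives
\begin{equation}\label{second}
\Big|\sum_j(D-|s-s_j|)_+-\sum_i(D-|s-\sigma_i|)_+\Big|\le24\nu.
\end{equation}
The maximum over $s$ of the first sum lies between $(D-\frac12)\omega$ and $D(D+1)\omega$. The same holds for the second sum with $\nu$ in place of $\omega$. The choice $D=49$ gives $24.5\nu\le2450\omega$, and $D=5$ gives $4.5\omega\le54\nu$. For $D=25\nu$ and $s=\sigma_i$, the second sum exceeds $24\nu$, so the first is positive. We have proved the following.

\begin{lemma}\label{polygon}
We have $\nu\le100\omega$ and $\omega\le12\nu$, so that $\nu\le\bar\nu\le2400\nu$. Each $\log_2|\lambda_i|$ is at distance less than $25\nu$ from a breakpoint.
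\end{lemma}

\subsection{Accuracy of the computed roots}\label{sec:main}

From now on $\beta$ is given by (\ref{par}), so $\beta\le1/(8\nu)$ by Lemma \ref{polygon}. The proof of correctness uses only that $P$ is a power of two with
\begin{equation}\label{Pcond}
P\ge25\bar\nu,\qquad\cond(u,z)<2^P\quad\text{for all nonzero }z\notin\Omega.
\end{equation}
The choice (\ref{par}) satisfies (\ref{Pcond}) by Lemmas \ref{discs} and \ref{polygon}. For a leaf $I=[c,c+L]$, let
\[
\mathcal A_I=\{z:\ 2^{c-L}\le|z|\le2^{c+2L}\}.
\]

\begin{lemma}\label{local}
No candidate of $I$ lies in $\mathcal A_I\setminus\Omega$. A component of $\Omega$ contained in $\mathcal A_I$ contains as many candidates of $I$ as roots of $u$.
\end{lemma}

\begin{proof}
Let $z=2^cy\in\mathcal A_I$ and $s=\log_2|z|$, and put
\[
U(y)=2^{-h(c)}y^{2w-l}u(z),\qquad W(y)=2^{-h(c)}|y|^{2w-l}\tilde u(|z|).
\]
Since $N(I)\le w$, we have $s_j<s-L$ for $j\le l$ and $s_j>s+L$ for $j>l+w$. The increments of the sequence $H_j+js$ are $s-s_j$. So an index $j$ at distance $k$ from $[l,l+w]$ satisfies
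\begin{equation}\label{tail}
e_j+js\le h(s)-kL.
\end{equation}
The terms of $u(z)$ omitted in (\ref{pI}) therefore have total modulus at most
\[
2\cdot2^{h(s)+1}\sum_{k>2w}2^{-kL}\le4\cdot2^{-2P}\tilde u(|z|).
\]
By (\ref{tail}) with $s=c$, the maximum $h(c)=\max_j(e_j+jc)$ is attained at some $j\in[l,l+w]$. That term alone gives $W(y)\ge|y|^{j-l+2w}\ge2^{-3P}$.

For $0\le k\le6w$ we have $|y|^k\le2^{12P}$. Hence the first term of (\ref{pI}) and the error in (\ref{fac}) together contribute at most $3\cdot2^{-5P}\le3\cdot2^{-2P}W(y)$. In total,
\[
|\hat p_I(y)-U(y)|\le7\cdot2^{-2P}W(y)\le2^{-P}W(y).
\]
If $z\notin\Omega$, the right side is less than $|U(y)|$ by (\ref{Pcond}). This proves the first statement, and Rouch\'e's theorem gives the second.
\end{proof}

\begin{theorem}\label{main}
For every polynomial (\ref{u}), Algorithm \ref{alg} returns $n$ numbers $\hat\lambda_i\in\F$ which can be ordered so that
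\[
\hat\lambda_i=\lambda_i(1+\kappa_i\eps),\qquad|\kappa_i|\le1.
\]
It performs $n\polylog t$ arithmetic operations at a precision of $O(\nu t)$ bits, where $\nu\le\min\{n,Ct\}$, and $O(n\log t)$ operations on exponents and indices. Apart from the latter, it needs $nt\min\{n,t\}\polylog t$ bit operations.
\end{theorem}

\begin{proof}
By Lemma \ref{discs}, the component of $\Omega$ which contains $\lambda$ has diameter at most
\begin{equation}\label{diam}
\eps^2|\lambda|/(16\bar\nu).
\end{equation}

\emph{The separating circles miss $\Omega$.}
Let $I=[c,c+L]$ be a leaf and $\rho=2^{c+L}$. By (\ref{diam}), the components which meet $\rho\le|z|<3\rho/2$ lie in the annulus $0.9\rho<|z|<1.7\rho$. This annulus is contained in $\mathcal A_I$ and contains at most $\nu$ roots. By Lemma \ref{local}, at most $\nu<2\bar\nu$ candidates have modulus in $[\rho,3\rho/2)$, so $R_I$ exists.

Every candidate of $I$ is at distance at least $\rho/(8\bar\nu)$ from the circle $|z|=R_I$. A component meeting this circle would contain a candidate and would have diameter less than $\rho/(8\bar\nu)$, which is impossible.

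If no leaf ends at $c$, then $c\in P\mathbb Z$ and $N([c-P,c])=0$. No breakpoint is then within $2P$ of $c$, and by Lemma \ref{polygon} no $\log_2|\lambda_i|$ is within $P$ of $c$. So the circle $|z|=2^c$ misses $\Omega$ as well.

\emph{Each root is returned once.}
By Lemma \ref{polygon}, each $\log_2|\lambda_i|$ lies in a starting interval, and hence in a leaf. Consider a maximal run of adjacent leaves, with union $[c_1,c_2]$. Their annuli $R_I^-<|z|<R_I$ are disjoint and cover $2^{c_1}\le|z|\le2^{c_2}$, except for circles which miss $\Omega$. Different runs are at distance at least $P$, so their annuli are disjoint too. Thus every component of $\Omega$ lies in the annulus of exactly one leaf $I$, and that annulus is contained in $\mathcal A_I$. By Lemma \ref{local}, the selected candidates can be paired with the $n$ roots so that each pair lies in one component.

\emph{The error.}
For such a pair $z,\lambda$, (\ref{diam}) gives $|\operatorname{Re}z-\lambda|\le\eps^2|\lambda|/16$. Rounding to nearest has relative error at most $\eps/(1+\eps)$, since for $1\le x<2$ the absolute error is at most $\min\{x-1,\eps\}$. Hence
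\[
\frac{|\hat\lambda-\lambda|}{|\lambda|}\le\frac{\eps}{1+\eps}+\frac{\eps^2}{8}\le\eps.
\]

\emph{The cost.}
By Theorem \ref{count} and Lemma \ref{polygon}, $P=O(\nu(t+\log\nu))=O(\nu t)$ and $\log P=O(\log t)$. A breakpoint is counted in $N(I)$ for at most six intervals of any one length. So there are at most $6n$ starting intervals, and at most $12n$ intervals on each later level. The Newton polygon, $\omega$, and each level of the subdivision are found by linear scans of sorted lists. This takes $O(n\log P)$ operations on exponents and indices.

A leaf of length $P$ has $w=1$. A shorter leaf has a parent $I'$ which was bisected, so $w<2N(I')$. The sum of $w$ over the leaves of any one length is therefore at most $24n$, and
\begin{equation}\label{sumw}
\sum_{\text{leaves}}w\le24n(1+\log_2P).
\end{equation}
For a shorter leaf we also have $w<2N(I')\le2\omega(10L+1)\le22\omega L$. So every leaf satisfies
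\begin{equation}\label{w}
w\le\sqrt{22\omega P}.
\end{equation}
Thus $w=O(\nu\sqrt t)$, and (\ref{b}) gives $b=O(\nu t)$.

Forming $p_I$ takes $O(w)$ operations, and factoring it takes $w\polylog t$ by Theorem \ref{pan}. To find $R_I$, locate the candidates among the pieces by binary search on squared moduli, and inspect at most the first $6w+1$ pieces. This and the final selection take $O(w\log t)$ operations. Summing with (\ref{sumw}) gives the operation count, and fast integer multiplication gives the bit count.
\end{proof}

\begin{remark}
Large degrees require a wide exponent range. For $k=\lfloor n/2\rfloor$, the inequalities $s_{j+\omega}\ge s_j+1$ give $2H_k-H_0-H_{2k}\ge k\lfloor k/\omega\rfloor$. When $n/t$ is large, the exponents therefore spread over a range of order at least $n^2/t$. A range of this size costs only $O(\log n)$ bits per floating-point coefficient, whereas clearing denominators produces integers whose length is of order at least $n^2/t$. In a format with a fixed exponent range the degree is bounded, and linear growth in $n$ refers to the model $\F$.
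\end{remark}

\subsection{Choosing $P$}\label{sec:P}

The value of $P$ in (\ref{par}) allows for the worst clusters. Under (\ref{JS}), which is one of the assumptions of \cite{JS15}, a smaller value is enough. This is the well-conditioned case, for which a quasi-linear bound for general polynomials is given in \cite{IM23}.

\begin{corollary}\label{good}
Suppose that the roots of (\ref{u}) are distinct and that some interlacing points satisfy (\ref{JS}). With
\[
P=\big\langle25\bar\nu+t+\log_2(1/\beta)\big\rangle=O(t),
\]
Algorithm \ref{alg} has the accuracy and the operation counts of Theorem \ref{main}, at a precision of $O(t\log t)$ bits. Apart from the operations on exponents and indices, it needs $nt\polylog t$ bit operations.
\end{corollary}

\begin{proof}
We verify (\ref{Pcond}). Let $z\notin\Omega$ and $r=|z|>0$. Replacing $u(x)$ by $u(-x)$ if necessary, assume that $\operatorname{Re}z\ge0$. Every negative root then satisfies $|z-\lambda|\ge\max\{r,|\lambda|\}$. If there are no positive roots, (\ref{s1}) gives $\cond(u,z)\le2^{5\nu}$.

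Otherwise, number the positive roots $\lambda_1<\dots<\lambda_k$ and the interlacing points between them $d_1<\dots<d_{k-1}$. Put $d_0=0$ and $d_k=\infty$, choose $j$ with $r\in[d_{j-1},d_j]$, and define
\[
G(x)=\prod_{i\le k,\ i\ne j}\frac{|x-\lambda_i|}{x+\lambda_i},\qquad G(\infty)=1.
\]
For $x>0$, (\ref{s1}) gives $|u(x)|\le2^{5\nu}G(x)\tilde u(x)$. By (\ref{JS}) and $G(0)=G(\infty)=1$, we have $G\ge2^{-5\nu-t}$ at both $d_{j-1}$ and $d_j$. Between these points $\ln G$ is a concave function of $\ln x$, because each factor equals $|\tanh\frac12(\ln x-\ln\lambda_i)|$ and does not vanish there. Hence $G(r)\ge2^{-5\nu-t}$, and
\[
\frac{|u(z)|}{M(r)}\ge\frac{|z-\lambda_j|}{\max\{r,\lambda_j\}}\,G(r)\ge\frac\beta2\,2^{-5\nu-t}.
\]
Thus $\cond(u,z)\le2^{10\nu+t+1}/\beta<2^P$. Finally, $P=O(t)$ by Theorem \ref{count} and Lemma \ref{polygon}, so (\ref{w}) and (\ref{b}) give $w=O(t)$ and $b=O(t\log t)$.
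\end{proof}

\section{Examples}\label{sec:ex}

The following examples are verified analytically. The first lies outside the scope of the bounds which depend on conditioning. The other two concern sharpness.

\begin{example}\label{ex:close}
For an integer $N\ge2$, let $u(x)=1-2x+x^2-2^{-2N}x^3$. Each coefficient has a one-bit significand, and the input has $O(\log N)$ bits. Since $u(1)<0<u(1\pm2^{1-N})$, the roots are real and distinct, and two of them lie within $2^{1-N}$ of $1$.

At any point $d$ between these two, $|u(d)|\le2^{-2N}d^3$, so $\cond(u,d)\ge2^{2N-2}$. Thus (\ref{JS}) fails for every choice of interlacing points once $2N>t+2$. The two roots have condition number $\tilde u(\lambda)/|\lambda u'(\lambda)|\ge2^{N-1}$, so the bound of \cite{IM23} grows at least linearly with $N$. The bound of Theorem \ref{main} depends on $N$ only through the length of the exponents.

Such examples exist in every degree $n\ge3$. Adding a sufficiently small term $2^{-N'}x^{n+1}$ to a polynomial of degree $n$ with distinct real roots keeps all roots real and distinct, and moves the old ones arbitrarily little.
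\end{example}

\begin{example}
The coefficients of $(x-1)^t$ lie in $\F$, and $\nu=t$. So the order of the bound in Theorem \ref{count} is optimal. A relative change $\eta$ in the constant coefficient produces the root $1+\eta^{1/t}$, which has error at most $\eps$ only if $\eta\le2^{-t^2}$. So the order $t^2$ in Corollary \ref{ost} is optimal too.
\end{example}

\begin{example}
Even for distinct roots, a backward error equal to a fixed power of $\eps$ does not guarantee full accuracy. We use tridiagonal matrices with a localized eigenvector, in the spirit of the examples of Wilkinson and of Parlett and Lu described in \cite[Section 1.1]{ALPS}.

Let $m\ge3$, $q=2^m$ and $t=3m^2$. For $i=1,\dots,m$, let $T_i$ be the symmetric tridiagonal matrix of order $m+1$ with diagonal $(q,0,\dots,0,i)$ and unit off-diagonal entries. Let $\chi_i$ be its characteristic polynomial and $u=\chi_1\cdots\chi_m$. Expanding the determinant gives $\|\chi_i\|\le(q+2)3^{m-1}(m+2)<8^m$, so the coefficients of $u$ are integers in $\F$.

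Each $\chi_i$ has distinct real roots. Also $\chi_i=(x-i)\pi_m-\pi_{m-1}$, where the leading principal minors $\pi_m,\pi_{m-1}$ of $xI-T_i$ are independent of $i$ and have no common root. Hence all roots of $u$ are distinct.

Put $\alpha=q+1/q$ and $\xi=2^{-m^2}$. For $v=(1,q^{-1},\dots,q^{-m})^T$, the only nonzero entry of $(T_i-\alpha I)v$ is $(i-1/q)\xi$. So $T_i$ has an eigenvalue within $\alpha\xi$ of $\alpha$. By Gershgorin's theorem, its other $m$ eigenvalues have modulus at most $m+1$. The point $x=\alpha(1+2\xi)$ is therefore at relative distance at least $\xi/2$ from every root of $u$, while
\[
\frac1{\cond(u,x)}\le\prod_i\Big|1-\frac{\lambda_i}{x}\Big|\le(3\xi)^m2^{m^2}\le2^{-m^3+m^2+2m}.
\]
A suitable componentwise relative perturbation of size $1/\cond(u,x)$ makes $x$ a root. Since $\xi/2>\xi^3=\eps$, a guarantee based only on componentwise backward error needs at least of the order of $t^{3/2}$ bits for distinct roots. This is a limit on such guarantees, and not a lower bound for all algorithms. We do not know the exact order between $t^{3/2}$ and $t^2$ in this case.
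\end{example}

\begin{thebibliography}{99}

\bibitem{ALPS} A. Abrams, Z. Landau, J. Pommersheim and N. Srivastava, On eigenvalue gaps of integer matrices, arXiv:2212.07032.

\bibitem{BT90} M. Ben-Or and P. Tiwari, Simple algorithms for approximating all roots of a polynomial with real roots, \emph{J. Complexity} 6 (1990), 417--442.

\bibitem{BP98} D. Bini and V. Y. Pan, Computing matrix eigenvalues and polynomial zeros where the output is real, \emph{SIAM J. Comput.} 27 (1998), 1099--1115.

\bibitem{Dar64} J. N. Darroch, On the distribution of the number of successes in independent trials, \emph{Ann. Math. Statist.} 35 (1964), 1317--1321.

\bibitem{Fie90} M. Fiedler, Expressing a polynomial as the characteristic polynomial of a symmetric matrix, \emph{Linear Algebra Appl.} 141 (1990), 265--270.

\bibitem{IM23} R. Imbach and G. Moroz, Fast evaluation and root finding for polynomials with floating-point coefficients, \emph{Proc. ISSAC 2023}; arXiv:2302.06244.

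\bibitem{JS15} N. Jakov\v{c}evi\'c Stor and I. Slapni\v{c}ar, Forward stable computation of roots of real polynomials with only real distinct roots, arXiv:1509.06224; journal version in \emph{Appl. Math. Inf. Sci.} 11 (2017).

\bibitem{MSW15} K. Mehlhorn, M. Sagraloff and P. Wang, From approximate factorization to root isolation with application to cylindrical algebraic decomposition, \emph{J. Symbolic Comput.} 66 (2015), 34--69; arXiv:1301.4870.

\bibitem{Ost73} A. M. Ostrowski, \emph{Solution of Equations in Euclidean and Banach Spaces}, Academic Press, 1973.

\bibitem{Pan02} V. Y. Pan, Univariate polynomials: nearly optimal algorithms for numerical factorization and root-finding, \emph{J. Symbolic Comput.} 33 (2002), 701--733.

\bibitem{Pit97} J. Pitman, Probabilistic bounds on the coefficients of polynomials with only real zeros, \emph{J. Combin. Theory Ser. A} 77 (1997), 279--303.

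\bibitem{Sch33} I. Schur, Untersuchungen \"uber algebraische Gleichungen, \emph{Sitzungsber. Preuss. Akad. Wiss., Phys.-Math. Kl.} (1933), 403--428.

\bibitem{Wal78} M. Waldschmidt, P\'olya's theorem by Schneider's method, \emph{Acta Math. Acad. Sci. Hungar.} 31 (1978), 21--25.

\bibitem{Wil84} J. H. Wilkinson, The perfidious polynomial, in \emph{Studies in Numerical Analysis} (G. H. Golub, ed.), MAA, 1984, 1--28.

\end{thebibliography}

\end{document}
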